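\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title[Topological complexity under gradient descent]{How stochastic gradient descent changes the topological complexity of ReLU neural network functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the effect of stochastic gradient descent (SGD) on the global $H$--complexity of Grigsby--Lindsey--Masden, for ReLU networks $\R^n\to\R$ with one hidden layer of width $m$ and output scale $m^{-\gamma}$. The mean complexity starts at order $m^{n/2}$. For $1/2\le\gamma<1$, a bounded number of steps on noisy labels brings it to an explicit constant times $m^{n(1-\gamma)}$. In the feature-learning regime $\gamma=1$, with small step size, it becomes bounded independently of the width. We also give a path-norm upper bound that holds at every depth.
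\end{abstract}
\maketitle

\section{Introduction}

Training a ReLU network produces a sequence of piecewise linear (PL) functions. Grigsby, Lindsey and Masden \cite{GLM} asked how the complexity of these functions changes along the way, and whether SGD favors some PL functions over others. To make the question precise they defined the \emph{global $H$--complexity} $h(F)=\sum_j h_j(F)$, which adds up the local changes in the homology of the sublevel sets of $F$. If $F$ is PL Morse, $h_j(F)$ is its number of critical points of index $j$. Their paper develops the invariant and leaves the question about training open. Here we answer it for wide networks with one hidden layer.

Most earlier theorems concern extremal or untrained networks. Worst-case Betti numbers are bounded in \cite{BS,EG}. At initialization, Hanin and Rolnick \cite{HR} count linear regions, and \"Ozkan and Hirsch \cite{OH} measure the set of kinks by a Kac--Rice formula. Di Lillo \cite{DL} counts critical points at infinite width for smooth activations, and conjectures that there are infinitely many for ReLU. The observations on training in \cite{HR,NZL,OH} are experimental. There are rigorous bounds on the number of kinks of the infinite-width, low-temperature stationary state of noisy SGD \cite{LJM,SKM}. These do not determine $h$ at finite width, because $h$ is not continuous under passage to the limit. We know of no earlier asymptotic formula for the $H$--complexity of a trained network.

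Fix $n\ge1$, and write $\hat x=(x,1)$ and $\sigma(t)=\max(t,0)$. A \emph{neuron} is a vector $\theta=(a,u)\in\R\times\R^{n+1}$, with $u=(w,b)$. We study
\begin{equation}\label{eq:net}
F(x)=m^{-\gamma}\sum_{i=1}^m\phi_x(\theta_i),\qquad \phi_x(\theta)=a\,\sigma(u\cdot\hat x),\qquad \tfrac12\le\gamma\le1 .
\end{equation}
The initial neurons are independent, with standard Gaussian law $\nu$. SGD on both layers, for the square loss and with learning rate $\lambda m^{2\gamma-1}$, produces networks $F_0,F_1,\dots$ by
\begin{equation}\label{eq:sgd}
r_k=y_k-F_{k-1}(x_k),\qquad \theta_i^k=\theta_i^{k-1}+\eps r_k\nabla\phi_{x_k}(\theta_i^{k-1}),\qquad \eps=\lambda m^{\gamma-1}.
\end{equation}
With this learning rate, each step changes $F$ by an amount of order $\lambda$. The case $\gamma=1/2$ is the neural tangent regime \cite{JGH}. All $\gamma<1$ are \emph{lazy}, meaning that the neurons barely move \cite{COB}. The case $\gamma=1$ is the mean-field, or feature-learning, regime \cite{MMN,YH}.

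Throughout, we make two assumptions on the data.
\begin{itemize}
\item The inputs $x_1,x_2,\dots$ are distinct, and their closure contains a ball.
\item The labels $y_k$ are independent of each other and of the initialization, with continuous densities $q_k(y)\le Ce^{-c|y|}$.
\end{itemize}
For instance, one may sample the inputs uniformly from a cube, condition on them, and label them by any function plus Gaussian noise.

For $\gamma<1$ the infinite-width limit is kernel SGD:
\[
f_k=f_{k-1}+\lambda\big(y_k-f_{k-1}(x_k)\big)\Theta(\cdot,x_k),\qquad \Theta(x,x')=\int\nabla\phi_x\cdot\nabla\phi_{x'}\,d\nu .
\]
Here $f_0=0$ if $\gamma>1/2$. If $\gamma=1/2$, then $f_0$ is the centered Gaussian field with covariance $\int\phi_x\phi_{x'}\,d\nu$. For a random function $f$ such that $\nabla f(x)$ has a continuous density $p_x$ for almost every $x$, put
\[
\mathcal A(f)=\frac1{(2\pi)^n}\int_{\R^n}\frac{p_x(0)}{(1+|x|^2)^{(n+2)/2}}\,dx .
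\]

\begin{theorem}\label{t:lazy}
There is $K_0$, depending only on the inputs, such that for all $K\ge K_0$, $\lambda>0$, $1/2\le\gamma<1$ and $0\le j\le n$,
\[
\lim_{m\to\infty}\frac{\E\,h_j(F_K)}{m^{n(1-\gamma)}}=\binom nj\mathcal A(f_K)<\infty .
\]
The limit is positive if $q_k(0)>0$ for all $k$. If $\gamma=1/2$, the formula holds for every $K\ge0$ and the limit is always positive.
\end{theorem}

Rescaling $F$ does not change $h$, so the case $K=0$ shows that $\E h(F_0)$ has order $m^{n/2}$ for every $\gamma$. Neural tangent training keeps this exponent, and every $\gamma>1/2$ lowers it. The number of linear regions cannot detect this, since it is almost surely the same at every step. The learned function $f_K$ does not determine the exponent either, since it is the same for all $1/2<\gamma<1$.

For $\gamma=1$ the limit is obtained by running \eqref{eq:sgd} on one neuron, with $F_{k-1}(x_k)$ replaced by $\int\phi_{x_k}(\theta^{k-1})\,d\nu(\theta^0)$. This gives a residual vector $\bar r\in\R^K$, which determines the function $f(x)=\int\phi_x(\theta^K)\,d\nu(\theta^0)$. Splitting the integral by the sign of $a^K$ writes $f$ as a difference of two convex functions. Call their Hessians $M_+$ and $M_-$. We say that $f$ is \emph{nondegenerate} if $|\nabla f|$ is bounded away from $0$ near infinity, none of $x_1,\dots,x_K$ is critical, and $M_+-M_-$ is invertible at every critical point.

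\begin{theorem}\label{t:mf}
Let $\gamma=1$.
\begin{enumerate}
\item[(i)] For all $K$ and $\lambda>0$, the law of $r=(r_1,\dots,r_K)$ converges in total variation to that of $\bar r$. For almost every value $v$ of $\bar r$ whose function $f$ is nondegenerate,
\[
\lim_{m\to\infty}\sum_j\E[h_j(F_K)\mid r=v]\,t^j=\sum_{\nabla f(x)=0}\frac{\det(M_+(x)+tM_-(x))}{|\det(M_+(x)-M_-(x))|}.
\]
\item[(ii)] Suppose that $K\ge K_0$ and the labels are bounded. For all sufficiently small $\lambda$, the function $f$ is almost surely nondegenerate and $\limsup_m\E h(F_K)<\infty$. Moreover,
\[
\lim_{\lambda\to0}\ \limsup_{m\to\infty}\Big|\lambda^n\,\E h_j(F_K)-\binom nj\mathcal A\Big(\sum_{k\le K}y_k\Theta(\cdot,x_k)\Big)\Big|=0 .
\]
\end{enumerate}
\end{theorem}

Informally, the two theorems express a single rule:

\medskip
\emph{If SGD moves the neurons a small distance $\eps\gtrsim m^{-1/2}$, the mean $H$--complexity of the trained network has order $\eps^{-n}$.}
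\medskip

Two further results allow an arbitrary training history, provided that the output layer is fitted to noisy labels at the end. Consider a network with $\ell$ hidden layers. Put $P_i=|w_i|$ for a neuron in the first layer, and $P_i=\sum_j|W_{ij}|P_j$ for a later neuron with incoming weights $W_{ij}$. These are the usual path norms \cite{NTS}. Call the network \emph{simple} if the cells at each vertex are combinatorially arranged like the orthants of $\R^n$. Almost every network is simple \cite{Masden}.

\begin{theorem}\label{t:deep}
Fix the hidden layers of a simple network, and let its output weights $a_i$ be random with $|a_i|\le\bar a_i$. Suppose that on each $n$-cell the gradient of $F$ has a density bounded by $D$. Then, with $B^n$ the unit ball,
\[
\E h(F)\le D\,\vol(B^n)\Big(4\ell\sum_i\bar a_iP_i\Big)^n .
\]
\end{theorem}

\begin{theorem}\label{t:long}
Let $1/2\le\gamma<1$. For each $m$ let $F$ be any network \eqref{eq:net} with hyperplanes in general position. Suppose that $F(0)$ and the Lipschitz constant of $F$ stay bounded, and that the empirical law of the neurons tends to $\nu$ weakly and in second moment. Obtain $F'$ by applying $K\ge K_0$ steps of \eqref{eq:sgd} to the weights $a_i$ alone, with every $q_k$ positive everywhere. Then for large $m$ and $0\le j\le n$,
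\[
c\,m^{n(1-\gamma)}\le\E h_j(F')\le C\,m^{n(1-\gamma)} .
\]
\end{theorem}

The hypothesis on the empirical law holds after training of any kind and duration in which the mean square displacement of the neurons tends to $0$.

The difficulty in Theorems \ref{t:lazy} and \ref{t:mf} is that a single neuron can decide whether a vertex is critical, while training makes all the neurons dependent. The usual infinite-width approximations are far too coarse for this. We change variables from labels to residuals, which is a discrete form of Girsanov's device. It expresses the trained network exactly as a weighted mixture of networks with independent neurons (Section \ref{s:dec}). Section \ref{s:sub} shows that the residuals move the mean gradient in every direction, even near the inputs, where the ReLU update is discontinuous. Section \ref{s:count} then counts critical vertices by the Kac--Rice method, and Section \ref{s:long} proves Theorems \ref{t:deep} and \ref{t:long}.

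Our lower bounds concern expectations. We do not obtain sharp exponents for deep networks, and for large $\lambda$ the nondegeneracy in Theorem \ref{t:mf}(i) remains a hypothesis.

\section{Preliminaries}

Constants $c,C>0$ do not depend on $m$. An event is \emph{negligible} if its probability is $O(m^{-p})$ for every $p$.

\subsection{$H$--complexity and critical vertices}
A cell of the canonical polyhedral complex of $F$ is \emph{flat} if $F$ is constant on it. Following \cite{GLM}, $h_j(F)$ is the sum of the ranks of $H_j(F_{\le t},F_{\le t}\setminus Q)$ over the connected components $Q$ of the union of the flat cells, where $t=F(Q)$.

A point is \emph{PL regular} if $F$ is a coordinate in some PL chart around it. It is \emph{nondegenerate critical of index $j$} if in some such chart $F$ is a constant plus $-|t_1|-\dots-|t_j|+|t_{j+1}|+\dots+|t_n|$. A regular vertex contributes $0$ to $h$. A nondegenerate critical vertex of index $j$ contributes $1$ to $h_j$ and nothing else \cite{GLM,GKR}.

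Suppose that the hyperplanes $u_i\cdot\hat x=0$ of \eqref{eq:net} are in general position. For an $n$-element set $I$, let $v_I$ be the corresponding vertex, and put
\[
V_I=\sum_{i\notin I}a_iw_i\one[u_i\cdot\hat v_I>0],\qquad Z_I=\Big\{-\sum_{i\in I}t_ia_iw_i:\ 0<t_i<1\Big\}.
\]
Let $N_j(F)$ count the sets $I$ such that $V_I\in Z_I$, exactly $j$ of the $a_i$ with $i\in I$ are negative, and the others are positive. Let $\mathcal D=\{x:u_i\cdot\hat x\le0\text{ for all }i\}$. The local model in the next proof is known; see \cite{BM,GLM}.

\begin{lemma}\label{l:vertex}
We have $h_j\ge N_j$. If the parameters have a joint density, then almost surely $h\le Cm^C$, and $h_j=N_j$ for all $j$ unless $\mathcal D\ne\emptyset$.
\end{lemma}

\begin{proof}
Write $V_I=\sum_{i\in I}c_iw_i$ and use the coordinates $t_i=u_i\cdot\hat x$ near $v_I$. Then $m^\gamma F$ is a constant plus $\sum_{i\in I}(c_it_i+a_i\sigma(t_i))$. The $i$th summand has slopes $c_i$ and $c_i+a_i$. If one summand is strictly monotone, $F$ can replace that coordinate, so $v_I$ is regular. If each summand has slopes of opposite signs, rescaling the half-axes gives the nondegenerate model. This is the case counted by $N_j$.

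Given the $u_i$, flatness of a positive-dimensional cell not contained in $\mathcal D$ is a nontrivial linear condition on the $a_i$. So almost surely the flat components are vertices of the two kinds above and possibly $\mathcal D$. The sets $F_{\le0}$ and $F_{\le0}\setminus\mathcal D$ are Boolean combinations of $O(m^n)$ half-spaces. Their Betti numbers are therefore polynomially bounded \cite{GV}, and so is the contribution of $\mathcal D$.
\end{proof}

In particular, negligible events contribute $o(1)$ to $\E h$.

\subsection{A local limit theorem}
We need a variant of Stone's theorem \cite{Stone}.

\begin{lemma}\label{l:llt}
Let $(X^m,Y^m)\in\R^n\times\R^d$ satisfy $\E e^{c|(X^m,Y^m)|}\le C$ and converge in law to $(X,Y)$, where the law of $X$ has a nonzero absolutely continuous part. Let $(S,U)$ be the sum of $m-n$ independent copies of $(X^m,Y^m-\E Y^m)$.
\begin{enumerate}
\item[(i)] For large $m$ and all $W,t\ge0$,
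\[
\PP(|S|\le W,\ |U|\ge t\sqrt m)\le Cm^{-n/2}(1+W)^n\,e^{W/\sqrt m-c\sqrt m|\E X^m|-ct}.
\]
The constants are uniform over weakly compact families of such laws with a common exponential moment bound.
\item[(ii)] Let $(X^*,Y^*)$ be centered Gaussian with the covariance of $(X,Y)$, and let $\varphi$ be the density of $X^*$. If $\sqrt m\,\E X^m\to v$, then for every parallelepiped $Z$ and bounded continuous $\psi$,
\[
m^{n/2}\,\E[\psi(U/\sqrt m);\,S\in Z]\to\vol(Z)\,\varphi(v)\,\E[\psi(Y^*)\mid X^*=-v].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta_m(\xi,\eta)$ be the characteristic function of one summand. The covariance of $X$ is invertible, and $|\E e^{i\xi\cdot X}|<1$ for $\xi\ne0$. Hence $|\beta_m(\xi,0)|\le e^{-c|\xi|^2}$ on any fixed ball, for large $m$. This bound is uniform over compact families.

(i) Split the summands into two halves. On the event in question, the centered sum of one half has norm at least $\frac12\max(t\sqrt m,(m-n)|\E X^m|-W)$. Bernstein's inequality bounds the probability of this by a constant times the exponential factor. Given that half, the $X$-sum of the other half must lie in a prescribed ball of radius $W$. Esseen's inequality \cite{Esseen} bounds the probability of any unit ball by $C\int_{|\xi|\le1}|\beta_m(\xi,0)|^{m/3}d\xi\le Cm^{-n/2}$.

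(ii) The function $(1-|\beta_m|^2)^{1/2}$ is subadditive. Thus $|\beta_m(\xi/\sqrt m,\eta/\sqrt m)|^{m-n}\le C_\eta e^{-c|\xi|^2}$ when $\xi/\sqrt m$ lies in a fixed ball. Let $k$ be integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence give
\[
m^{n/2}\,\E[k(S)e^{i\eta\cdot U/\sqrt m}]\to\varphi(v)\,\E[e^{i\eta\cdot Y^*}\mid X^*=-v]\int k .
\]
Choose such a function $k_0$ that is positive everywhere, and take $k(x)=k_0(x)e^{i\xi\cdot x}$. By L\'evy's continuity theorem, the laws of $(S,U/\sqrt m)$ weighted by $m^{n/2}k_0(S)$ converge weakly. Test them against $\one_Z\psi/k_0$.
\end{proof}

\section{Trained neurons are nearly independent given the residuals}\label{s:dec}

In this section we describe the exact law of the trained network. For $s\in\R^K$, let a neuron $\theta=\theta^0$ evolve by
\[
\theta^k=\theta^{k-1}+s_k\nabla\phi_{x_k}(\theta^{k-1})=(1+s_k\omega_kE_k)\theta^{k-1}.
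\]
Here $E_k(a,u)=(u\cdot\hat x_k,\,a\hat x_k)$ is symmetric, $\ell_k=u^{k-1}\cdot\hat x_k$, and $\omega_k=\one[\ell_k>0]$. For bounded $s$,
\begin{equation}\label{eq:move}
|\theta^k-\theta|\le C\,|(s_1,\dots,s_k)|\,|\theta| .
\end{equation}
Let $\rho_s$ be the law of $\theta^K$ when $\theta\sim\nu$. Let $F^s$ be the network \eqref{eq:net} obtained by evolving each initial neuron in this way. Its neurons are independent with law $\rho_s$.

\begin{proposition}\label{p:dec}
Put $q(y)=\prod_{k\le K}q_k(y_k)$. Given the initial neurons and $r\in\R^K$, define $Y\in\R^K$ by $Y_k=m^{-\gamma}\sum_i\phi_{x_k}(\theta_i^{k-1})$, using $s=\eps r$. Under SGD, $F_K=F^{\eps r}$, and the joint law of the initial neurons and the residuals is
\[
q(r+Y)\,d\nu^{\otimes m}\,dr .
\]
\end{proposition}

\begin{proof}
Fix the initial neurons. Then $y=r+Y$, and $Y_k$ depends only on $r_1,\dots,r_{k-1}$. So $r\mapsto y$ is a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem.
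\end{proof}

Thus the neurons interact only through a bounded weight that depends on $K$ empirical sums. To study $\rho_s$, define for $z\in\R^{n+1}\setminus\{0\}$
\[
\bar f_s(x)=\int\phi_x\,d\rho_s,\qquad g_s(z)=\int aw\,\one[u\cdot z>0]\,d\rho_s .
\]
The value $g_s(z)$ depends only on $z/|z|\in S^n$, and $g_0=0$. When $\rho_s$ has a density, which we also call $\rho_s$, put
\[
d\mu_{s,x}=\rho_s(a,w,-w\cdot x)\,da\,dw,\qquad M_\pm(s,x)=\int\sigma(\pm a)\,ww^T\,d\mu_{s,x}.
\]
A Gaussian integral gives
\begin{equation}\label{eq:M0}
M_\pm(0,x)=\frac{(1+xx^T)^{-1}}{2\pi|\hat x|},\qquad \det M_\pm(0,x)=(2\pi)^{-n}|\hat x|^{-n-2}.
\end{equation}

\begin{lemma}\label{l:reg}
There are $\varrho_0\in(0,1)$ and a proper algebraic set $\mathcal N\subset\R^K$ with the following properties. Call $(s,z)$ \emph{ordinary} if either $s=0$ or $s\notin\mathcal N$, and $z$ is parallel to none of $\hat x_1,\dots,\hat x_K$.
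\begin{enumerate}
\item[(i)] If $|s|\le\varrho_0$ or $s\notin\mathcal N$, then $\rho_s(\theta)\le Ce^{-c|\theta|^2}$, locally uniformly in $s$. On this set $g$ is locally Lipschitz in $(s,z)$, and $\nabla\bar f_s(x)=g_s(\hat x)$.
\item[(ii)] If $(s,\hat x)$ is ordinary, then $(s',\theta)\mapsto\rho_{s'}(\theta)$ is continuous at $(s,\theta)$ for almost every $\theta$ in the hyperplane $u\cdot\hat x=0$. Also $\bar f_s$ is $C^2$ near $x$, with Hessian $M_+-M_-$.
\item[(iii)] If $(s,z)$ is ordinary and $|s|<\varrho_0$, then $g$ is $C^1$ near $(s,z)$.
\item[(iv)] For every $x$ we have $\bar f_s(x)=\sum_ks_k\Theta(x,x_k)+o(|s|)$. If $x\notin\{x_1,\dots,x_K\}$, then $A(x):=\partial_sg_s(\hat x)|_{s=0}$ has columns $\nabla_x\Theta(x,x_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a pattern $\omega\in\{0,1\}^K$. Then each $\ell_k$ is a linear form in $\theta$, and $\theta^K=T_\omega(s)\theta$ is linear, with coefficients polynomial in $s$. The neurons having this pattern form a cone $C_\omega(s)$ cut out by the signs of the $\ell_k$. We include in $\mathcal N$ the hyperplanes $s_k|\hat x_k|=\pm1$, off which every $T_\omega$ is invertible. Then $\rho_s$ is a finite sum of Gaussian densities restricted to the cones $T_\omega C_\omega$. This gives the density bound and the formula for $\nabla\bar f_s$.

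As a form in $\theta^K$, the form $\ell_l$ is represented by the vector
\[
(1+s_K\omega_KE_K)^{-1}\cdots(1+s_l\omega_lE_l)^{-1}(0,\hat x_l).
\]
Its first coordinate is $-\sum_{k\ge l}s_k\omega_k\,\hat x_k\cdot\hat x_l+O(|s|^2)$. If this linear term vanishes identically, every factor fixes $(0,\hat x_l)$. Otherwise the first coordinate is a nonzero rational function, and we add its zeros to $\mathcal N$. Hence, at an ordinary pair, $\ell_*:=u^K\cdot z$ is not proportional to any $\ell_l$. So the hyperplane $u\cdot z=0$ is not a wall of any cone $T_\omega C_\omega$. This gives the continuity in (ii). It follows that the distributional Hessian $M_+-M_-$ of $\bar f_s$ is continuous near $x$.

Next,
\begin{equation}\label{eq:g}
g_s(z)=\sum_\omega\int_{C_\omega(s)}a^Kw^K\,\one[\ell_*>0]\,d\nu .
\end{equation}
Each term is the Gaussian integral of a polynomial over an intersection of half-spaces. Such an integral is locally Lipschitz in the polynomial and in the nonzero defining forms, since nearby half-spaces differ by a thin wedge. Where the forms are pairwise independent, it is $C^1$, and it is differentiated by the rule $\partial\one[\ell>0]=\delta(\ell)\,\partial\ell$. Indeed, the resulting surface integrals are continuous there by dominated convergence. For small $s$ the forms $\ell_k$ are close to $u\cdot\hat x_k$, so they are pairwise independent. This completes (i) and (iii).

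The expansion in (iv) follows from \eqref{eq:move} and dominated convergence. The formula for $A$ follows from it and (iii).
\end{proof}

\section{The residuals move the gradient in every direction}\label{s:sub}

The purpose of this section is to prove the following uniform estimate.

\begin{proposition}\label{p:sub}
There is $K_0$ such that for each $K\ge K_0$, after decreasing $\varrho_0$, the derivative $\partial_sg$ has rank $n$ at every ordinary pair with $|s|<\varrho_0$, and
\begin{equation}\label{eq:anti}
\vol\{s:|s|\le\varrho,\ |g_s(z)|\le t\}\le C\varrho^{K-n}t^n\qquad(z\in S^n,\ \varrho\le\varrho_0,\ t>0).
\end{equation}
\end{proposition}

Step $l$ tears and folds the neuron distribution along the hyperplane $u\cdot\hat x_l=0$. When $z$ is nearly parallel to $\hat x_l$, the kernel $\Theta$ therefore need not approximate $\partial_sg$. We will find combinations of steps in which all terms supported on this hyperplane nearly cancel.

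\begin{proof}
For $\zeta\in\R^{n+1}$, let $\zeta'$ denote its first $n$ coordinates. Given $z\in S^n$, vectors $\zeta_k$ not parallel to $z$, and finitely many coefficients $c=(c_k)$, put
\begin{align*}
B(z,c)&=\sum_kc_k\int\big(\sigma(u\cdot\zeta_k)\,w+\one[u\cdot\zeta_k>0]\,\zeta_k'\big)\one[u\cdot z>0]\,d\nu,\\
\Delta(z,c)&=\int|w|\,\Big|\sum_kc_k(\zeta_k\cdot z)\one[u\cdot\zeta_k>0]\Big|\,\delta(u\cdot z)\,d\nu .
\end{align*}
Both are continuous in $z$ and the $\zeta_k$. A positive rescaling of $\zeta_k$ can be absorbed into $c_k$.

\emph{Step 1: choosing the combinations.} Let $e\perp z$ be a unit vector and let $\zeta=z\cos\vartheta+e\sin\vartheta$, with $0<\vartheta<\pi$. Integration in polar coordinates, as in \cite{CS}, gives
\begin{equation}\label{eq:arc}
\int\sigma(u\cdot\zeta)\,w\,\one[u\cdot z>0]\,d\nu=\frac{(\pi-\vartheta)\zeta'+z'\sin\vartheta}{2\pi}.
\end{equation}
Hence $\zeta$ contributes to $2\pi B$ the vector
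\[
\big(2(\pi-\vartheta)\cos\vartheta+\sin\vartheta\big)z'+\big(2(\pi-\vartheta)\sin\vartheta\big)e' .
\]
On the hyperplane $u\cdot z=0$ we have $(\zeta\cdot z)\one[u\cdot\zeta>0]=\cos\vartheta\,\one[u\cdot e>0]$. The two displayed coefficients and $\cos\vartheta$ are linearly independent functions on every interval. So three angles in any given interval suffice to make $\Delta=0$ and to make $B$ any prescribed vector in the span of $z'$ and $e'$.

Let $O$ be an open ball in the closure of the inputs. Choose a basis $\xi_1,\dots,\xi_n$ of $\R^n$ in $O$, with no $\hat\xi_i$ parallel to $z$. Apply the preceding paragraph near the direction of each $\hat\xi_i$, and take linear combinations. We obtain $\Delta=0$ and any desired value of $B$, using only vectors $\hat x$ with $x\in O$.

Every tail of the input sequence is dense in $O$. So, taking $\zeta_k=\hat x_k$, there are coefficient vectors $c^1,\dots,c^n$ supported in any given tail with
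\begin{equation}\label{eq:choice}
\sum_{i=1}^n\big(|B(z,c^i)-e_i|+4\Delta(z,c^i)\big)<\tfrac14 ,
\end{equation}
where $(e_i)$ is the standard basis. The same coefficients work for nearby $z$. By compactness there are two blocks of indices, $\{1,\dots,K_1\}$ and $\{K_1+1,\dots,K_0\}$, such that for every $z$ each block supports a solution of \eqref{eq:choice}.

\emph{Step 2: the derivative.} Let $K\ge K_0$ and $z_0\in S^n$. At most one index $l_0\le K$ has $\hat x_{l_0}$ parallel to $z_0$. Choose a block that does not contain it. Let $R$ be the $K\times n$ matrix whose columns solve \eqref{eq:choice} for $z_0$ in this block, and let $c$ be one of its columns.

At an ordinary pair, differentiating \eqref{eq:g} gives
\[
\partial_{s_k}g=I_k+S_k^*+\sum_{l>k}S_k^l .
\]
Here $I_k$ comes from the polynomial, and $S_k^*$ and $S^l_k$ are the surface terms on $\ell_*=0$ and $\ell_l=0$. Let $(s,z)\to(0,z_0)$ through ordinary pairs. For each pattern we have $a^Kw^K\to aw$, $\ell_l\to u\cdot\hat x_l$ and $\ell_*\to u\cdot z_0$, and
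\begin{gather*}
\partial_{s_k}(a^Kw^K)\to\omega_k\big((u\cdot\hat x_k)w+a^2x_k\big),\\
\partial_{s_k}\ell_*\to\omega_ka\,\hat x_k\cdot z_0,\qquad \partial_{s_k}\ell_l\to\omega_ka\,\hat x_k\cdot\hat x_l\quad(k<l).
\end{gather*}
Thus $\sum_kc_kI_k\to B(z_0,c)$.

If $l\ne l_0$, all the other indicators converge almost everywhere on the limiting hyperplane $u\cdot\hat x_l=0$. Two patterns that differ only in $\omega_l$ then contribute opposite limits, so $S_k^l\to0$.

In $\sum_kc_kS_k^*$, take absolute values pattern by pattern and discard the constraint on $\ell_{l_0}$, if there is one. The other indicators converge almost everywhere on $u\cdot z_0=0$. In the limit they force $\omega_k=\one[u\cdot\hat x_k>0]$ for $k\ne l_0$, which leaves at most two patterns. Hence $\limsup|\sum_kc_kS_k^*|\le2\Delta(z_0,c)$.

If $l_0$ precedes the block, the terms $S_k^{l_0}$ do not occur. If it follows the block, they occur for every $k$ in the block. Discarding the constraint on $\ell_*$, we then get $\limsup|\sum_kc_kS_k^{l_0}|\le2\Delta(z_0,c)$ in the same way.

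By \eqref{eq:choice}, $\|(\partial_sg)R-1\|\le\frac12$ at all ordinary pairs near $(0,z_0)$.

\emph{Step 3: conclusion.} Ordinary pairs have full measure and $g$ is Lipschitz. By Fubini's theorem and continuity,
\[
|g_{s+R\tau}(z)-g_s(z)|\ge|\tau|/2
\]
for all $z$ near $z_0$, whenever $s$ and $s+R\tau$ lie in a small ball about $0$. Integrating over the cosets of the range of $R$ gives \eqref{eq:anti} near $z_0$. Finitely many such neighborhoods cover $S^n$.
\end{proof}

\begin{corollary}\label{c:morse}
If $K\ge K_0$, then $\bar f_s$ is nondegenerate for almost every $s$ with $|s|<\varrho_0$.
\end{corollary}

\begin{proof}
Discard $s\in\mathcal N$. By \eqref{eq:anti}, for almost every $s$ no input is critical. Away from the inputs, $\{(s,x):g_s(\hat x)=0\}$ is a $C^1$ manifold of dimension $K$. Sard's theorem for its projection to $\R^K$ gives invertible Hessians for almost every $s$. The zeros of $g$ with $z$ on the equator $z_{n+1}=0$ form a manifold of dimension $K-1$, whose projection is null. If $g_s$ has no zero on the equator, then $|\nabla\bar f_s|$ is bounded away from $0$ near infinity.
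\end{proof}

\section{The $H$--complexity of the trained network}\label{s:count}

\subsection{Independent neurons}
Let $s$ range over a compact set on which every $T_\omega(s)$ is invertible and
\begin{equation}\label{eq:alive}
\rho_s\{u\cdot z>0\}>0\quad\text{for all $z\in S^n$ with $z_{n+1}\ge0$.}
\end{equation}
After decreasing $\varrho_0$, the ball $|s|\le\varrho_0$ is such a set.

Let $\chi:\R^{n+2}\to\R^d$ satisfy $|\chi(\theta)|\le C|\theta|^2$; it may depend on $m$. Put $U_I=\sum_{i\notin I}(\chi(\theta_i^0)-\int\chi\,d\nu)$. Let $N_j[\psi]$ be the count $N_j(F^s)$ with each set $I$ weighted by $\psi(U_I/\sqrt m)$. Define $d_j(s,x)$ by $\sum_jd_jt^j=\det(M_++tM_-)$.

\begin{proposition}\label{p:count}
For $F^s$ we have $\PP(\mathcal D\ne\emptyset)\le Ce^{-cm}$. Moreover $\E N_j[\psi]=m^{n/2}\int J_j(s,x)\,dx$, where $J_j$ has the following properties.
\begin{enumerate}
\item[(i)] If $0\le\psi\le\one[\,|\cdot|\ge t]$, then for large $m$
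\[
J_j(s,x)\le C|\hat x|^{-n-1}\exp\big(-c\sqrt m\,|g_s(\hat x)|-ct\big).
\]
\item[(ii)] Suppose that $(s^m,x^m)\to(s,x)$ with $(s,\hat x)$ ordinary, that $\sqrt m\,g_{s^m}(\hat x^m)\to v$, and that $\chi$ converges almost everywhere. Then for bounded continuous $\psi$,
\[
J_j(s^m,x^m)\to d_j(s,x)\,\varphi(v)\,\E[\psi(Y^*)\mid X^*=-v].
\]
The notation is that of Lemma \ref{l:llt}, applied to $(a^Kw^K\one[u^K\cdot\hat x>0],\,\chi(\theta^0))$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $z_0$ in the closed hemisphere, some open set $\{u\cdot z_0>\eta|u|\}$ with $\eta>0$ has positive mass, locally uniformly in $s$. A neuron in this set has $u\cdot z>0$ whenever $|z-z_0|<\eta$. Compactness gives the bound on $\PP(\mathcal D\neq\emptyset)$.

For $I=\{1,\dots,n\}$, change variables from the trained biases to the vertex $x=v_I$. Thus $b_i=-w_i\cdot x$, and the Jacobian is $|\det w|:=|\det(w_1,\dots,w_n)|$. This gives the formula for $\E N_j[\psi]$, with
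\[
J_j=m^{-n/2}\binom mn\int|\det w|\;\E[\psi(U/\sqrt m);\,S\in Z_I]\,\prod_{i=1}^nd\mu_{s,x}(a_i,w_i).
\]
The integral is over tuples with exactly $j$ negative $a_i$. The pair $(S,U)$ is the sum over the other $m-n$ neurons, as in Lemma \ref{l:llt}, and each summand of $S$ has mean $g_s(\hat x)$.

Apply Lemma \ref{l:llt}(i) with $W=\sum_{i\le n}|a_iw_i|$. The density of $\mu_{s,x}$ is at most $C\exp(-c(a^2+|w|^2+(w\cdot x)^2))$. Substituting $w_i=(1+xx^T)^{-1/2}\tilde w_i$ gives, for large $m$,
\[
\int|\det w|\,(1+W)^ne^{W/\sqrt m}\prod_i d\mu_{s,x}\le C|\hat x|^{-n-1}.
\]
This proves (i). For (ii), use Lemmas \ref{l:llt}(ii) and \ref{l:reg}(ii), dominated convergence, and $\vol Z_I=|\det w|\prod_i|a_i|$. The limit is identified by the Cauchy--Binet formula
\[
\frac1{n!}\int(\det w)^2\prod_{i=1}^n\big(\sigma(a_i)+t\sigma(-a_i)\big)\,d\mu_{s,x}(a_i,w_i)=\det(M_++tM_-).\qedhere
\]
\end{proof}

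\subsection{Proof of Theorem \ref{t:lazy}}
Put $Y^0=(F_0(x_k))_{k\le K}$. Let $G$ be the event that $\sum_i|\theta_i^0|^2\le2(n+2)m$ and $\max_i|\theta_i^0|\le m^{1/8}$. If $\gamma>1/2$, require also that $|Y^0|\le1$. The complement of $G$ is negligible.

On $G$, \eqref{eq:move} gives $|Y_k-Y_k^0|\le C\lambda|(r_1,\dots,r_{k-1})|$ as long as $\eps|(r_1,\dots,r_{k-1})|\le1$. By induction on $k$,
\begin{equation}\label{eq:rbound}
|r|\le C(|r+Y|+|Y^0|)\qquad\text{on $G$, if }\eps|r|\le\varrho_0 .
\end{equation}
The same induction shows that on $G$, SGD has $\eps|r|\le\varrho_0$ unless $|y|+|Y^0|\ge c/\eps$, which is negligible. By Proposition \ref{p:dec} and Lemma \ref{l:reg}, the trained parameters have a joint density. Lemma \ref{l:vertex} and Propositions \ref{p:dec} and \ref{p:count} now give
\begin{equation}\label{eq:main}
\E h_j(F_K)=\int_{\eps|r|\le\varrho_0}\E\big[N_j(F^{\eps r})\,q(r+Y);\,G\big]\,dr+o(1).
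\end{equation}
Inside the integral, $r$ is a parameter and the initial neurons have law $\nu^{\otimes m}$. By Lemma \ref{l:reg}(iv), uniformly for bounded $r$,
\[
\E Y_k\to\bar Y_k(r):=\lambda\sum_{l<k}r_l\Theta(x_k,x_l).
\]

\emph{The case $\gamma>1/2$.} Take $\psi=1$ and put $\tau=\eps\sqrt m$, so that $\tau\to\infty$. Proposition \ref{p:count}(i) and \eqref{eq:anti} give, for every $R\geq1$,
\begin{equation}\label{eq:dom}
\tau^n\int_{|r|\le\min(R,\varrho_0/\eps)}J_j(\eps r,x)\,dr\le CR^{K-n}|\hat x|^{-n-1}.
\end{equation}
By \eqref{eq:rbound}, $q(r+Y)\le Ce^{-c|r|}$ on $G$. So after multiplying \eqref{eq:main} by $\eps^n$, the contribution of $|r|>R$ tends to $0$ as $R\to\infty$, uniformly in $m$. We may therefore insert a continuous compactly supported cutoff in $r$ and remove it at the end.

For bounded $r$, the vector $Y-\E Y$ is $O(m^{-c})$ off a negligible event. By \eqref{eq:dom} and the uniform continuity of $q$, we may drop $G$ and replace $q(r+Y)$ by $L(r)=q(r+\bar Y(r))$. The function $L$ is the density of the residuals of kernel SGD.

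Fix $x$ that is not one of $x_1,\dots,x_K$, and put $\Gamma_m(r)=g_{\eps r}(\hat x)/\eps$. By Lemma \ref{l:reg}, $\Gamma_m$ converges in $C^1$ on compact sets to $r\mapsto A(x)r$. This map has rank $n$ by Proposition \ref{p:sub}. Along sequences of bounded $r$, apply Proposition \ref{p:count}(ii) when $\tau\Gamma_m(r)$ converges, and (i) when it tends to infinity. This gives, uniformly for bounded $r$,
\[
J_j(\eps r,x)=d_j(0,x)\,\varphi(\tau\Gamma_m(r))+o(1)\,e^{-c\tau|\Gamma_m(r)|}.
\]
Use $\Gamma_m$ and the orthogonal projection onto $\ker A(x)$ as coordinates. Since $\tau^n\varphi(\tau\,\cdot)$ is an approximate identity, $\tau^n\int J_j(\eps r,x)L(r)\,dr$ tends to $d_j(0,x)\tilde p_x(0)$, where
\[
\tilde p_x(0)=\det\big(A(x)A(x)^T\big)^{-1/2}\int_{\ker A(x)}L
\]
is the density of $A(x)r$ at $0$ under $L$. By \eqref{eq:dom} and dominated convergence,
\begin{equation}\label{eq:limit}
\eps^n\,\E h_j(F_K)\to\int d_j(0,x)\,\tilde p_x(0)\,dx<\infty .
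\end{equation}
Now $\nabla f_K(x)=\lambda A(x)r$, so $\tilde p_x(0)=\lambda^np_x(0)$. By \eqref{eq:M0}, $d_j(0,x)=\binom nj(2\pi)^{-n}|\hat x|^{-n-2}$. This proves the formula. If every $q_k(0)$ is positive, then $L(0)>0$, and so $\tilde p_x(0)>0$.

\emph{The case $\gamma=1/2$.} Here Proposition \ref{p:sub} is not needed, so $K$ is arbitrary. On $G$, omitting $n$ neurons changes $Y$ and $Y^0$ by $O(m^{-1/4})$. By \eqref{eq:rbound},
\[
q(r+Y)\le Ce^{-c|r|}+C\,\one[\,|Y^0|\ge c|r|\,]\qquad\text{on }G.
\]
Apply Proposition \ref{p:count}(i) with $\chi=(\phi_{x_k}(\theta^0))_k$. It bounds the integrand of \eqref{eq:main} by $Cm^{n/2}e^{-c|r|}$, so we may pass to the limit for each fixed $r$.

Now $\sqrt m\,g_{\eps r}(\hat x)\to v:=\lambda A(x)r$. Apply Proposition \ref{p:count}(ii) with $\chi=(\phi_{x_k}(\theta^{k-1}))_k$ and $\psi=q(r+\bar Y(r)+\cdot)$. We obtain
\[
\frac{\E h_j(F_K)}{m^{n/2}}\to\iint d_j(0,x)\,\varphi(v)\,\E[q(r+\bar Y(r)+Y^*)\mid X^*=-v]\,dr\,dx .
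\]
The pair $(X^*,Y^*)$ has the law of $(\nabla f_0(x),(f_0(x_k))_k)$. In kernel SGD, $y=r+\bar Y(r)+Y^*$ and $\nabla f_K(x)=X^*+v$. So the integral over $r$ equals $d_j(0,x)p_x(0)$, as required.

It remains to check positivity. Given $y$, the vector $\nabla f_K(x)$ is $X^*$ plus an affine function of $Y^*$. For $\xi\ne0$, the function $a(\xi\cdot w)\one[u\cdot\hat x>0]$ has a jump, so it is not a linear combination of the continuous functions $\phi_{x_k}$. Hence this Gaussian vector is nondegenerate, and $p_x(0)>0$. \qed

\begin{remark}
For $\gamma>1/2$, the proof allows any bounded continuous weight in $r$. So the order $m^{n(1-\gamma)}$ is already attained on any neighborhood of a residual vector with $L(r)>0$ for which $f_K$ has a critical point other than an input. The condition $q_k(0)>0$ is only a simple way to guarantee such a vector.
\end{remark}

\subsection{Proof of Theorem \ref{t:mf}}
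(i) Now $s=\lambda r$ and $\E Y$ do not depend on $m$. For fixed $r$, we have $|Y-\E Y|\le m^{-1/4}$ off a negligible event. So the density $\E q(r+Y)$ of the residuals tends to $L(r)=q(r+\E Y)$. By the argument of Proposition \ref{p:dec}, $L$ is the density of $\bar r$. Scheff\'e's lemma gives convergence in total variation.

Fix $r$ such that $L(r)>0$, $s\notin\mathcal N$, and $f=\bar f_s$ is nondegenerate. By Proposition \ref{p:dec} and Lemma \ref{l:vertex},
\[
\E[h_j(F_K)\mid r]=\frac{\E[h_j(F^s)\,q(r+Y)]}{\E q(r+Y)}=(1+o(1))\,\E h_j(F^s)+o(1).
\]

We check \eqref{eq:alive}. If it failed at $z$, then $g_s(z)=0$. By nondegeneracy, $z$ would be a multiple of $\hat x$ for a critical point $x$ that is not an input. The density $\rho_s$ would vanish on one side of the hyperplane $u\cdot\hat x=0$. Lemma \ref{l:reg}(ii) would then give $M_\pm(s,x)=0$, contradicting nondegeneracy. So Proposition \ref{p:count} applies, and $\E h_j(F^s)=m^{n/2}\int J_j(s,x)\,dx+o(1)$.

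The critical set of $f$ is finite, and $|\nabla f(x)|\ge c\min(1,d(x))$, where $d(x)$ is the distance to this set. By Proposition \ref{p:count}(i), only neighborhoods of the critical points contribute. Near a critical point $x^*$, substitute $x=x^*+\xi/\sqrt m$. By Proposition \ref{p:count} and dominated convergence, its contribution tends to
\[
d_j(s,x^*)\int\varphi\big((M_+-M_-)\xi\big)\,d\xi=\frac{d_j(s,x^*)}{|\det(M_+-M_-)|}.
\]

(ii) For bounded labels and small $\lambda$, the induction behind \eqref{eq:rbound} gives $|\bar r|\le C$. Since $\bar r$ has a density, Corollary \ref{c:morse} shows that $f$ is almost surely nondegenerate.

Next let $\lambda\to0$ and $m\to\infty$ along any sequence with $\lambda\sqrt m\to\infty$. The proof of \eqref{eq:limit} applies with $\eps=\lambda$, $\bar Y=0$ and $L=q$. The only change is that $\eps|r|\le\varrho_0$ on $G$ now follows from the boundedness of the labels. Hence $\lambda^n\E h_j(F_K)$ has the stated limit along every such sequence. A diagonal argument gives the iterated limit, and with it $\limsup_m\E h(F_K)<\infty$ for small $\lambda$. \qed

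\begin{remark}
At a saddle of $f$, both $M_+$ and $M_-$ are nonzero. They are then positive definite, because $\mu_{s,x}$ has a density. So a saddle contributes more than $1$ to the limiting mean in Theorem \ref{t:mf}(i), and it contributes to every index. Even with feature learning, the mean complexity does not converge to that of the limit function when a saddle is present.
\end{remark}

\section{Bounds for arbitrary training histories}\label{s:long}

When only the output weights are random, the vertices are fixed. We can then estimate directly the probability that each one is critical.

\begin{proof}[Proof of Theorem \ref{t:deep}]
Since the gradients have densities, almost surely no cell of positive dimension is flat. At a vertex $v$, a conewise linear change of coordinates turns the cells into orthants, and turns $F$ into a sum of functions of one variable. As in Lemma \ref{l:vertex}, $v$ contributes at most $1$ to $h$. It contributes $0$ unless the origin lies in the convex hull of the gradients on the adjacent cells. Indeed, otherwise $F$ is strictly increasing in some fixed direction near $v$, and so is a coordinate of a PL chart.

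Say that $\Phi$ \emph{controls} a function $z$ if $\Phi+z$ and $\Phi-z$ are convex. In that case $\Phi+\sigma(-z)$ controls $\sigma(z)$, because $\Phi+|z|$ and $\Phi-z$ are convex. If $\Phi_j$ controls $z_j$, then $\sum_j|W_j|\Phi_j$ controls $\sum_jW_jz_j+b$. Affine functions are controlled by $0$. By induction on the layers, there is a single convex function $\Phi$, affine on cells, that controls $F$ for all admissible output weights. Its Lipschitz constant is at most $P=\ell\sum_i\bar a_iP_i$.

Put $G_\pm=(\Phi\pm F)/2$. Then $F=G_+-G_-$, and the subdifferentials satisfy $\partial G_+(v)+\partial G_-(v)=\partial\Phi(v)$. So any two gradients of $F$ adjacent to $v$ differ by an element of the convex set $Q_v=\partial\Phi(v)-\partial\Phi(v)$. If $v$ is critical, the gradient on a fixed adjacent cell therefore lies in $Q_v$. This has probability at most $D\vol Q_v$.

The Rogers--Shephard inequality \cite{RS} gives $\vol Q_v\le\binom{2n}n\vol\partial\Phi(v)\le4^n\vol\partial\Phi(v)$. The sets $\partial\Phi(v)$ have disjoint interiors and lie in the ball of radius $P$; this is Alexandrov's classical bound on Monge--Amp\`ere mass. Summing over $v$ finishes the proof.
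\end{proof}

\begin{proof}[Proof of Theorem \ref{t:long}]
The new output weights are $a_i'=a_i+\eps\sum_kr_k\sigma(u_i\cdot\hat x_k)$. The map $y\mapsto r$ is affine and triangular, with unit diagonal and bounded coefficients. So the density of $r$ is at most $Ce^{-c|r|}$ and is bounded below on compact sets, uniformly in $m$.

On the $n$-cell containing $x$ in its interior, $\nabla F'=\nabla F+A_m(\hat x)r$, where $A_m(z)$ has columns
\[
\frac\lambda m\sum_i\sigma(u_i\cdot\hat x_k)\,w_i\,\one[u_i\cdot z>0].
\]
Since $\nu$ gives no mass to hyperplanes, these columns converge uniformly in $z\in S^n$ to $\lambda|\hat x_k|$ times the vector \eqref{eq:arc} with $\zeta=\hat x_k/|\hat x_k|$. The coefficients of $z'$ and $e'$ in \eqref{eq:arc} are linearly independent functions of $\vartheta$. So the argument of Step 1 of Proposition \ref{p:sub} shows that, after enlarging $K_0$, the limit has rank $n$ for every $z$. Thus the singular values of $A_m$ lie in $[c,C]$ for large $m$.

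For the upper bound, apply Theorem \ref{t:deep} conditionally on each event $R-1\le|r|<R$, for $R=1,2,\dots$. Restricted to this event, the law of each gradient has density at most $CR^{K-n}e^{-cR}$, and the sum $\sum_i\bar a_iP_i$ is at most $C(m^{1-\gamma}+R)$. Summing over $R$ gives $\E h(F')\le Cm^{n(1-\gamma)}$.

For the lower bound, consider the sets $I$ such that $|\det(w_i)_{i\in I}|>1$, each $i\in I$ has $1<|a_i|<2$ and $|u_i|<2$, and exactly $j$ of these $a_i$ are negative. These conditions define a nonempty open set of tuples, so there are at least $cm^n$ such $I$. Put
\[
Z^\circ_I=\Big\{-\sum_{i\in I}t_ia_iw_i:\ \tfrac13<t_i<\tfrac23\Big\}.
\]
If $|r|\le R$ and $m$ is large, then $a_i'=a_i+o(1)$ for $i\in I$. Hence $Z_I^\circ$ lies in the parallelepiped $Z_I$ of $F'$. The vector $m^{-\gamma}V_I$ of $F'$ is its gradient on the adjacent cell where the neurons of $I$ are inactive, so it is a bounded vector plus $A_mr$. For a sufficiently large fixed $R$, the probability that $|r|\le R$ and this gradient lies in $m^{-\gamma}Z_I^\circ$ is therefore at least $cm^{-n\gamma}$. Summing over $I$ and applying Lemma \ref{l:vertex} gives $\E h_j(F')\ge cm^{n(1-\gamma)}$.
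\end{proof}

\end{document}
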